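\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newdefinition{definition}{Definition}
\newdefinition{hypothesis}{Hypothesis}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Equivalence between size effect and size-averaged dispersion of apparent elasticity tensors\\ for uniformly elliptic homogeneous random media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The first part of this paper compares the two usual measures of a lack of scale separation in a random elastic medium. One is the gap $\Gamma(L)$ between the Huet bounds on the effective tensor, computed on specimens of size $L$. The other is the variance $\delta(L)^2$ of the apparent tensor. We prove that $\Gamma(L)$ is bounded above and below by constant multiples of $L^{-1}\int_0^L\delta(\ell)^2d\ell$. This holds in dimension $d\geq2$ for every statistically homogeneous, uniformly bounded and elliptic medium, with no hypothesis of mixing, ergodicity, or small contrast. The specimen is any Lipschitz domain with connected exterior, and the apparent tensor is any tensor lying between the static and kinematic ones. The constants depend only on the dimension, the contrast, and the shape. The result follows from an equivalence between the dispersion and the spectral measure of the corrector and its stress.
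The second part concerns identification without scale separation. In this class of media, the mean at one size and the dispersions at successively halved sizes give an error bound for the effective tensor. One size is not enough: we construct an ergodic medium whose apparent tensor on a cylinder is deterministic and differs from its effective tensor.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:1}
A specimen $L\Omega$ of shape $\Omega$ and size $L$, cut from a statistically homogeneous random medium, has an apparent elasticity tensor that is random and depends on the boundary conditions. Two criteria are in use for deciding whether it is a representative volume element (RVE).

The mechanical criterion of Hill \cite{Hill} asks that the boundary conditions have little influence. It is measured by the gap $\Gamma(L)$ between the kinematic and static bounds of Huet \cite{Huet,Sab,Ostoja}, which enclose the effective tensor. The statistical criterion asks that the variance $\delta(L)^2$ of the apparent tensor be small \cite{Kanit,Salmi}.

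The inference method of Soize \cite{Soize} relies on the second criterion. Its data are the mean and the dispersion of the apparent tensor of a specimen that is too small, under one type of boundary condition. A vanishing dispersion is read there as scale separation, and the identified model is meant to predict the effective tensor of an RVE. This raises the question of what the dispersion says about the \emph{systematic} error. A variance does not usually control a bias. Here they do not even have the same order: for short-range media, $\delta(L)^2$ is typically of order $L^{-d}$ and $\Gamma(L)$ of order $L^{-1}$.

We prove that nevertheless
\begin{equation}\label{eq:main}
\frac{c}{L}\int_0^L\delta(\ell)^2\,d\ell\;\leq\;\Gamma(L)\;\leq\;\frac{C}{L}\int_0^L\delta(\ell)^2\,d\ell\quad,\quad\forall L>0\,,
\end{equation}
for every homogeneous, uniformly bounded and elliptic medium in dimension $d\geq2$, and every Lipschitz shape with connected exterior. The constants depend on the law of the medium only through the bound on the contrast. The two criteria are therefore equivalent once the statistical one is averaged over the smaller sizes. Without this averaging they are not.\\

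\textit{(i) Earlier work}. Quantitative homogenization usually starts from a mixing hypothesis and derives bounds on both the random and the systematic errors \cite{GO,AS,AKM,AK}. For the kinematic apparent tensor under a spectral gap inequality, see \cite{BFJR}. Rates can also be deduced from spectral information \cite{GM,DGJ}. In an inverse problem, such as those of \cite{Soize,VGBS}, the law is unknown and neither kind of hypothesis can be checked beforehand.

The closest work is the subadditive method of Armstrong and Smart \cite{AS}, developed in \cite[Chapter~2]{AKM}, in \cite{AK}, and at high contrast in \cite{AKL}. It bounds the gap by fluctuations together with the changes of the mean tensors across scales. Iterating that bound gives decay with a small exponent, and optimal exponents are then obtained by further use of mixing. The qualitative fact that small fluctuations over a long range of sizes force a small gap is within reach of that method, and Step~2 of Proposition~\ref{prop:one} is a Fourier version of its idea. To our knowledge, the following are new: the two-sided estimate with the exact weight, its validity for all homogeneous laws, and its independence of the boundary conditions.

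We also use the homogenization commutator, which is known to govern fluctuations in mixing media \cite{AKM17,DGO}, and a square-function estimate in the spirit of Dorronsoro \cite{Dor}.\\

\textit{(ii) Organization and novelties}. Section~\ref{sec:2} gives the hypotheses and summarizes the method.

Section~\ref{sec:3} contains the proofs. Lemma~\ref{lem:N} studies a boundary-layer seminorm, with which Proposition~\ref{prop:gap} expresses the gap in spectral terms. Lemma~\ref{lem:comm} shows that any apparent tensor is an average of the commutator up to a quadratic error. Lemmas~\ref{lem:tail} and \ref{lem:trunc} replace the moment bounds that mixing would provide. Proposition~\ref{prop:one} compares dispersion and spectrum at one scale. Theorem~\ref{th:spec} is the spectral equivalence and Theorem~\ref{th:size} is Eq.~\eqref{eq:main}.

Section~\ref{sec:4} gives necessary and sufficient conditions for algebraic rates, and an error bound for nonuniform loads. Section~\ref{sec:5} returns to the identification problem and gives examples that show the limits of the results.

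\bigskip
\noindent\textbf{Notations}

\noindent $\Sy$: symmetric $(d\times d)$ real matrices. A \emph{tensor} is a linear map of $\Sy$, and $I$ is the identity.\\
$a\cdot b$, $|a|$: Euclidean (Frobenius) product and norm. Symmetric tensors are ordered as quadratic forms.\\
$\ep v$: symmetric part of $\nabla v$. Displacements in $H^1(U)$ and $H^1_0(U)$ are $\RR^d$-valued.\\
$\av{G}_U$: spatial average of $G$ over $U$, and $\|G\|_U=\av{|G|^2}_U^{1/2}$.\\
$B_r(x)$: open ball, with $B_r=B_r(0)$.\\
$w_k(x)=\exp(ik\cdot x)$: plane wave.\\
$E$: expectation, with $E\{X;\mathcal B\}=E\{X1_{\mathcal B}\}$.\\
$a\lesssim b$: $a\leq Cb$, where $C$ depends only on $d$, $\kappa$, $\Omega$, and the exponents $\alpha,\beta,\theta$ in use.\\
$a\asymp b$: $a\lesssim b$ and $b\lesssim a$.

\section{Setting the problem and summarizing the method}
\label{sec:2}
The probability space carries a measurable, measure-preserving action of $\RR^d$, with $d\geq2$. A random field is \emph{homogeneous} if it is obtained by composing one random variable with this action. Periodic and lattice media are covered after a uniform random shift.

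\subsection{Hypotheses concerning the medium and the observations}
\begin{hypothesis}[Medium and specimens]\label{hyp:1}
The elasticity field $\CC$ is a homogeneous field of symmetric tensors with $I\leq\CC(x)\leq\kappa I$, where $\kappa$ is deterministic. The shape $\Omega$ is a bounded connected Lipschitz domain, and $\RR^d\setminus\overline\Omega$ is connected. A \emph{specimen of size $\ell$} is a set $U=x+\ell\Omega$.
\end{hypothesis}
The kinematic and static apparent tensors are defined, for $P,\Sigma\in\Sy$, by
\begin{equation}\label{eq:ADAN}
P\cdot A^D(U)P=\min_{h\in H^1_0(U)}\av{(P+\ep h)\cdot\CC(P+\ep h)}_U\quad,\quad
\Sigma\cdot A^N(U)^{-1}\Sigma=\min_{\sigma'-\Sigma\,\perp\,\ep H^1(U)}\av{\sigma'\cdot\CC^{-1}\sigma'}_U\,,
\end{equation}
where orthogonality is in $L^2(U;\Sy)$. They satisfy $I\leq A^N\leq A^D\leq\kappa I$.

\begin{hypothesis}[Observed apparent tensor]\label{hyp:2}
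The symmetric tensor $A(x+\ell\Omega)$ is jointly measurable, is a homogeneous field in $x$ for each $\ell$, and satisfies $A^N\leq A\leq A^D$.
\end{hypothesis}
The choice in \cite{Soize} is $A=A^D$. One may also replace $H_0^1(U)$ in Eq.~\eqref{eq:ADAN} by a larger closed space of displacements with zero mean strain. This covers static, periodic, and the usual mixed conditions.

\begin{definition}[Gap and dispersion]\label{def:1}
For $L>0$ and $\theta>0$, let
\begin{gather*}
\Gamma(L)=\big|\,E\{A^D(L\Omega)\}-\big(E\{A^N(L\Omega)^{-1}\}\big)^{-1}\big|\,,\\
\delta(L)^2=E\,|A(L\Omega)-E\,A(L\Omega)|^2\quad,\quad D_\theta(L)=\sum_{j\geq0}2^{-j\theta}\,\delta(2^{-j}L)^2\,.
\end{gather*}
\end{definition}
We have $\delta\lesssim1$. The coefficient of dispersion used in \cite{Soize} is comparable to $\delta$.

\subsection{Corrector and its spectral measure}
\label{sec:2.2}
We recall the classical construction \cite{JKO}. For $p\in\Sy$, apply the Lax--Milgram lemma in the mean-square closure of the gradients of homogeneous fields. This step does not need ergodicity. It gives a centered homogeneous field $\nabla\varphi_p$ such that $\dv\CC(p+\ep\varphi_p)=0$ in $\RR^d$. Let $e(x)$ be the tensor $p\mapsto\ep\varphi_p(x)$, and put
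\begin{equation}\label{eq:defM}
M=E\{\CC(I+e)\}\quad,\quad q=\CC(I+e)-M\quad,\quad\Xi=q-Me\,.
\end{equation}
Then $E\{e(x)^Tq(y)\}=0$ for all $x,y$, the tensor $M$ is symmetric, and $I\leq M\leq\kappa I$. We call $M$ the \emph{effective tensor}. It is the homogenized tensor if the medium is ergodic, and the mean of the homogenized tensor otherwise. The field $\Xi$ is the homogenization commutator.

Let $F$ be the list of the pairs $(\nabla\varphi_p,qp)$, where $p$ runs over an orthonormal basis of $\Sy$. It takes values in a Euclidean space $\FF$ of lists of pairs of matrices. We call the rows of the first matrices \emph{gradient rows}, and those of the second ones \emph{stress rows}. Let $\cA$ be the operator that takes the curl $(\partial_if_j-\partial_jf_i)_{i<j}$ of each gradient row and the divergence of each stress row. Then $\cA F=0$. The symbol of $\cA$ satisfies $|\cA(k)f|=|k|\,|\Pi(k)f|$, where $\Pi(k)$ projects the gradient rows on $k^\perp$ and the stress rows on the line of $k$.

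By Bochner's theorem, the covariance of $F$ is $\int w_k(x-y)\sum_if_i(k)f_i(k)^*\,S(dk)$. Here $S$ is a positive measure of mass $E|F|^2\lesssim1$, and the finitely many complex vectors $f_i(k)$ satisfy $\sum_i|f_i(k)|^2=1$. Consequently, for every bounded linear map $\mathcal L$ from $L^2(B_r(x);\FF)$ into a Hilbert space,
\begin{equation}\label{eq:Bochner}
E\,\|\mathcal LF\|^2=\int\sum_i\|\mathcal L(f_i(k)\,w_k)\|^2\,S(dk)\,.
\end{equation}

\begin{definition}[Spectral integrals]\label{def:2}
For $\ell>0$ and $\theta>0$, let $I_\theta(\ell)=\int\min\{1,(\ell|k|)^{-\theta}\}\,S(dk)$.
\end{definition}
This quantity is nonincreasing in $\ell$ and in $\theta$, and $I_\theta(\ell/K)\leq K^\theta I_\theta(\ell)$ for $K\geq1$.

\subsection{Summary of the method}
We shall prove that $\Gamma\asymp I_1$ and that $D_\theta\asymp I_\theta$ for $0<\theta<2$. The second relation would follow from Eq.~\eqref{eq:Bochner} if $A(U)-M$ were equal to $\av{\Xi}_U$. The difference between the two is bounded by the energy of a boundary layer. This energy need not be small, and without mixing we have no bound on its second moment.

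We therefore distinguish two events. Where $\av{\Xi}_U$ is small, only a truncated moment of the boundary layer is needed, and we obtain it by a recursion along $\partial U$. Where $\av\Xi_U$ is not small, a deterministic inequality shows that smaller specimens must deviate from $M$, unless the local energy is exceptionally large.

\section{Mathematical analysis}
\label{sec:3}
Hypotheses~\ref{hyp:1} and \ref{hyp:2} hold throughout. Translating $\Omega$ changes nothing, and dilating it changes $I_\theta$ by a bounded factor. We may thus assume that $0\in\partial\Omega$ and $\overline\Omega\subset B_{1/2}$. The function $\chi(k)=\av{w_k}_\Omega$ then satisfies $|\chi(k)|\geq1/2$ for $|k|\leq1$. By the divergence theorem, $|\chi(k)|\lesssim\min\{1,1/|k|\}$.

For $S$-almost every $k\neq0$, the vector $f_i(k)$ consists of pairs $(b\otimes k,\Sigma)$ with $\Sigma$ symmetric and $\Sigma k=0$. The symmetric part $P$ of $b\otimes k$ is orthogonal to $\Sigma$ and satisfies $|b\otimes k|^2\leq2|P|^2$. Testing $\Sigma-MP$ against $P$ gives $|\Sigma-MP|\asymp|b\otimes k|+|\Sigma|$. At $k=0$ the gradient rows vanish, by the construction of $\nabla\varphi_p$. Hence Eq.~\eqref{eq:Bochner} yields, for a specimen $U$ of size $\ell$,
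\begin{equation}\label{eq:avXi}
S(|k|\leq1/\ell)\lesssim E|\av\Xi_U|^2\lesssim I_2(\ell)\quad,\quad E|\av{\nabla\varphi_p}_U|^2\leq2\,E|\av{ep}_U|^2\,.
\end{equation}

\begin{definition}[Boundary-layer seminorms]\label{def:3}
Let $\Pi$ denote the Fourier multiplier with symbol $\Pi(k)$. For $G\in L^2(U;\FF)$, put
\begin{equation}\label{eq:N}
N_U(G)=|U|^{-1/2}\|\Pi(1_UG)\|_{L^2(\RR^d)}=|U|^{-1/2}\sup\Big\{\Big|\int_UG\cdot\cA^*\psi\Big|\;:\;\psi\in C_c^\infty(\RR^d),\ \|\nabla\psi\|_{L^2}\leq1\Big\}\,,
\end{equation}
and $N^0_U(G)=N_U(G-\av G_U)$. We write $T(U)=N_U(F)$ and $\tau(U)=N_U^0(F)$. For $\sigma\in L^2(U;\Sy)$, let $t(\sigma)$ be its distance to $\ep H_0^1(U)$, and let $n(\sigma)$ be the norm of its orthogonal projection on $\ep H^1(U)$. Both are taken in the norm $\|\cdot\|_U$.
\end{definition}

\begin{lemma}[Properties of the seminorms]\label{lem:N}
Let $U$ be a specimen of size $\ell$.

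\noindent(a) $|\av G_U|\lesssim N_U(G)\leq\|G\|_U$.

\noindent(b) Let $G$ be a list of pairs $(\nabla v,\sigma)$ with $v\in H^1(U)$ and $\sigma$ symmetric. Summing over the pairs,
\[
\sum\big(t(\ep v)^2+n(\sigma)^2\big)\lesssim N_U(G)^2\lesssim\sum\big(t(\ep v)^2+n(\sigma)^2+|\av{\nabla v}_U|^2\big)\,.
\]
(c) If $\cA(k)f=0$, then
\[
N_U(fw_k)^2\asymp|f|^2\min\{1,(\ell|k|)^{-1}\}\quad,\quad N^0_U(fw_k)^2\lesssim|f|^2\min\{(\ell|k|)^2,(\ell|k|)^{-1}\}\,.
\]
(d) If $U=\ell\Omega$ and $\cA G=0$ in $B_{2\ell}$, then $\sum_{j\geq1}\av{N^0_{x+2^{-j}U}(G)^2}_{x\in U}\lesssim\|G\|^2_{B_{2\ell}}$.
\end{lemma}
\begin{proof}
By translation and scaling, take $U=\Omega$.

\noindent(a) Since $d\geq2$, every constant vector of $\FF$ equals $\cA^*\psi$ for a linear $\psi$. Cut $\psi$ off outside $B_{1/2}$ and use Eq.~\eqref{eq:N}. The second inequality holds because $\Pi$ is an orthogonal projection.

\noindent(b) Up to normalization, the contribution of $\sigma$ to $N_\Omega(G)$ is the supremum of $\int_\Omega\sigma\cdot\ep v'$ over $\|\nabla v'\|_{L^2(\RR^d)}\leq1$. By Korn's second inequality and the extension theorem, it is comparable to $n(\sigma)$.

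The contribution of $\nabla v$ is $\|\rho\|_{L^2}$, where $1_\Omega\nabla v=\nabla z+\rho$ is the Helmholtz decomposition in $\RR^d$. On the connected Lipschitz domain $B_1\setminus\overline\Omega$ we have $\nabla z=-\rho$. The restriction of $z$ to this domain therefore has an extension $\tilde z\in H^1(B_1)$ with $\|\nabla\tilde z\|_{L^2}\lesssim\|\rho\|_{L^2}$. Then $h=z-\tilde z$ belongs to $H^1_0(\Omega)$, and $\nabla v-\nabla h=\rho+\nabla\tilde z$ in $\Omega$. Thus $t(\ep v)\lesssim\|\rho\|_{L^2}$.

Conversely, $1_\Omega\nabla h$ is a gradient in $\RR^d$ for every $h\in H^1_0(\Omega)$. By Korn's inequality, $\|\rho\|_{L^2}\lesssim\|\nabla(v-h)\|_\Omega\lesssim\|\ep(v-h)\|_\Omega+|\av{\nabla v}_\Omega|$.

\noindent(c) For $|k|\leq1$, use (a), $|\chi(k)|\geq1/2$, and $|w_k-\chi(k)|\leq|k|$ on $\Omega$. Now let $|k|>1$. We have $|\Pi(k+\xi)f|=|\cA(\xi)f|/|k+\xi|\lesssim|f|\min\{1,|\xi|/|k|\}$. Plancherel's theorem gives
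\[
N_\Omega(fw_k)^2\lesssim|f|^2\!\int|\chi(\xi)|^2\min\Big\{1,\frac{|\xi|^2}{|k|^2}\Big\}\,d\xi\lesssim|f|^2\big\langle\|1_\Omega(\cdot+y)-1_\Omega\|_{L^2}^2\big\rangle_{y\in B_{1/|k|}}\lesssim\frac{|f|^2}{|k|}\,.
\]
The bound on $N^0_\Omega$ follows, since $|\chi(k)|\lesssim1/|k|$.

For the lower bound, let $\zeta=(1-|k|\operatorname{dist}(\cdot,\partial\Omega))_+$, whose support has volume $\lesssim1/|k|$. Let $a$ be a stress row of $f$, so that $a\cdot k=0$, and let $\psi=(\bar a\cdot x)\,w_{-k}$. The field $aw_k$ is divergence free and $aw_k\cdot\nabla\psi=|a|^2$. Since $\zeta=1$ on $\partial\Omega$,
\[
|\Omega|\,|a|^2=\int_\Omega aw_k\cdot\nabla(\zeta\psi)\lesssim N_\Omega(fw_k)\,\|\nabla(\zeta\psi)\|_{L^2(\RR^d)}\lesssim N_\Omega(fw_k)\,|k|^{1/2}|a|\,.
\]
A gradient row $a'$ is parallel to $k$. Choose a real skew matrix $J$ of operator norm one such that $a=J^Ta'$ has the same length as $a'$. Then $a\cdot k=0$, and the integral above equals $\int_\Omega a'w_k\cdot J\nabla(\zeta\psi)$. The field $J\nabla(\zeta\psi)$ is divergence free in $\RR^d$, so the same bound holds.

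\noindent(d) Let $\zeta\in C_c^\infty(B_2)$ be equal to $1$ on $B_1$, which contains all the specimens concerned. Write $\zeta G=G'+G''$ with $G''=\Pi(\zeta G)$. Then $\cA G'=0$ in $\RR^d$, and $\|\nabla G''\|_{L^2}=\|\cA(\zeta G)\|_{L^2}\lesssim\|G\|_{B_2}$. We apply Plancherel's theorem and (c) to $G'$, and (a) and Poincar\'e's inequality to $G''$:
\[
\int_{\RR^d}N^0_{x+r\Omega}(\zeta G)^2\,dx\lesssim\int|\widehat{G'}(k)|^2\min\{(r|k|)^2,(r|k|)^{-1}\}\,dk+r^2\|\nabla G''\|^2_{L^2}\,.
\]
Summing over $r=2^{-j}$ proves (d). \qed
\end{proof}

Lemma~\ref{lem:N} and Eq.~\eqref{eq:Bochner} imply
\begin{equation}\label{eq:T}
\tau(U)+|\av F_U|\lesssim T(U)\quad,\quad E\,T(U)^2\asymp I_1(\ell)\quad,\quad\sum_{j\geq1}E\,\tau(2^{-j}U)^2\lesssim1\,.
\end{equation}
We also need two classical identities. Let $\epsilon=\ep u$ with $u\in H^1(U)$, and assume that $\sigma=\CC\epsilon$ is divergence free. For all $P,\Sigma\in\Sy$,
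\begin{align}
P\cdot A^DP&=2P\cdot\av\sigma_U-\av{\sigma\cdot\epsilon}_U+Z_D\,,& Z_D&\asymp t(\epsilon-P)^2\,,\label{eq:ZD}\\
\Sigma\cdot(A^N)^{-1}\Sigma&=2\Sigma\cdot\av\epsilon_U-\av{\sigma\cdot\epsilon}_U+Z_N\,,& Z_N&\asymp n(\sigma-\Sigma)^2\,.\label{eq:ZN}
\end{align}
To obtain them, expand $\av{(\epsilon-P-\ep h)\cdot\CC(\epsilon-P-\ep h)}_U$ and $\av{(\sigma-\sigma')\cdot\CC^{-1}(\sigma-\sigma')}_U$, with $h$ and $\sigma'$ as in Eq.~\eqref{eq:ADAN}. The cross terms do not depend on $h$ and $\sigma'$. The minima of these two expressions are $Z_D$ and $Z_N$.

\begin{proposition}[Spectral form of the gap]\label{prop:gap}
For $U=L\Omega$, we have $(E\{(A^N)^{-1}\})^{-1}\leq M\leq EA^D$ and $\Gamma(L)\asymp I_1(L)$. Moreover, $EA^D=M$ only if $e=0$.
\end{proposition}
\begin{proof}
Take $\epsilon=p+ep$, $\sigma=Mp+qp$, $P=p$, and $\Sigma=Mp$ in Eqs.~\eqref{eq:ZD} and \eqref{eq:ZN}. Since $E\{\sigma\cdot\epsilon\}=p\cdot Mp$,
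\[
p\cdot(EA^D-M)p\asymp E\,t(ep)^2\quad,\quad Mp\cdot\big(E\{(A^N)^{-1}\}-M^{-1}\big)Mp\asymp E\,n(qp)^2\,.
\]
This gives the ordering. Inversion is bi-Lipschitz on the tensors between $I$ and $\kappa I$, so $\Gamma(L)\asymp\sum_pE\{t(ep)^2+n(qp)^2\}$, where $p$ runs over the basis.

By Eq.~\eqref{eq:avXi}, $E|\av{\nabla\varphi_p}_U|^2\leq2E|\av{ep}_U|^2\leq2E\,t(ep)^2$. Lemma~\ref{lem:N}(b) then gives $\Gamma(L)\asymp E\,T(U)^2\asymp I_1(L)$.

Finally, let $F'$ be $F$ with its stress rows set to zero. If $EA^D=M$, the same argument gives $E\,N_U(F')^2=0$. Lemma~\ref{lem:N}(c) and Eq.~\eqref{eq:Bochner} then force $F'=0$. \qed
\end{proof}

\begin{lemma}[Apparent tensor and commutator]\label{lem:comm}
For a specimen $U$, write $\bar e=\av e_U$, $\bar q=\av q_U$, and
\begin{equation}\label{eq:Delta}
\Delta=\av\Xi_U-(A(U)-M)(I+\bar e)=M+\bar q-A(U)(I+\bar e)\,.
\end{equation}
Almost surely, $|\Delta|\lesssim\tau(U)$ and $|A(U)-M-\av\Xi_U|\lesssim T(U)^2$.
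\end{lemma}
\begin{proof}
For a unit $p\in\Sy$, let $\epsilon=p+ep$, $\sigma=\CC\epsilon$, $P=\av\epsilon_U$, and $\Sigma=\av\sigma_U$. Then $\Delta p=\Sigma-AP$. Lemma~\ref{lem:N}(b), applied to $F-\av F_U$, gives $t(\epsilon-P)+n(\sigma-\Sigma)\lesssim\tau$.

Let primes refer to a second unit matrix $p'$. For every $h\in H^1_0(U)$, we have $\av{\sigma\cdot\epsilon'}_U-\Sigma\cdot P'=\av{(\sigma-\Sigma)\cdot(\epsilon'-P'-\ep h)}_U$. The last factor belongs to $\ep H^1(U)$, so
\begin{equation}\label{eq:Hill}
|\av{\sigma\cdot\epsilon'}_U-\Sigma\cdot P'|\leq n(\sigma-\Sigma)\,t(\epsilon'-P')\lesssim\tau^2\,.
\end{equation}
Put $X_1=P\cdot AP-P\cdot\Sigma$ and $X_2=\Sigma\cdot A^{-1}\Sigma-P\cdot\Sigma$. Since $A\leq A^D$ and $A^{-1}\leq(A^N)^{-1}$, Eqs.~\eqref{eq:ZD}, \eqref{eq:ZN}, and \eqref{eq:Hill} give $X_1\leq C\tau^2$ and $X_2\leq C\tau^2$. On the other hand, $X_1+X_2=\Delta p\cdot A^{-1}\Delta p\geq0$. Hence $|\Delta|\lesssim\tau$ and $|X_1|\lesssim\tau^2$.

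As $X_1=-p\cdot(I+\bar e)^T\Delta p$, the symmetric part of $(I+\bar e)^T\Delta$ is $O(\tau^2)$. Its skew part is given by $P'\cdot\Delta p-P\cdot\Delta p'=P'\cdot\Sigma-P\cdot\Sigma'$. This is also $O(\tau^2)$, by Eq.~\eqref{eq:Hill} and the identity $\sigma\cdot\epsilon'=\sigma'\cdot\epsilon$. Therefore $|\Delta|\lesssim\tau^2+|\bar e|\tau\lesssim T^2$.

Finally, $A-M=\bar q-A\bar e-\Delta=O(T)$, so that $\av\Xi_U-(A-M)=\Delta+(A-M)\bar e=O(T^2)$. \qed
\end{proof}

Let $\varphi$ be the list of the $\varphi_p$ and let $g=1+|\nabla\varphi|^2$, so that $|F|^2+|\Xi|^2\lesssim g$. Put $\omega(x,r)=r^{-1}\|\varphi-\av\varphi_{B_r(x)}\|_{B_r(x)}$. By Eq.~\eqref{eq:Bochner},
\begin{equation}\label{eq:omega}
E\,\omega(x,r)^2\lesssim\int_{k\neq0}\min\{1,(r|k|)^{-2}\}\,S(dk)\leq I_2(r)\quad,\quad\lim_{r\to\infty}E\,\omega(x,r)^2=0\,.
\end{equation}
The displacements $px+\varphi_p$ solve the elasticity system, which is coercive on $H^1_0$ by Korn's first inequality. They therefore satisfy the Caccioppoli and Meyers inequalities \cite[Chapter~V]{Gia}. That is, there is $\gamma=\gamma(d,\kappa)>0$ such that, for all balls and all cubes $Q$,
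\begin{equation}\label{eq:CM}
\av g_{B_r(x)}\lesssim1+\omega(x,2r)^2\quad,\quad\av{g^{1+\gamma}}_{3Q}\lesssim\av g_{5Q}^{1+\gamma}\,,
\end{equation}
where $3Q$ and $5Q$ are the concentric dilates of $Q$.

\begin{lemma}[Tail of the local energy]\label{lem:tail}
Let $\cE_\ell=\av g_{B_{2\ell}}$. There is $\Lambda_0\lesssim1$ such that $E\{\cE_\ell\,;\,\cE_\ell>\Lambda\}\lesssim\Lambda^{-\gamma}I_2(\ell)$ for all $\ell>0$ and $\Lambda\geq\Lambda_0$.
\end{lemma}
\begin{proof}
Tile $\RR^d$ by cubic cells $\square$ of side $2\ell$, one of which is centered at $0$. For a cube $Q$, put $g_Q=\av g_{3Q}$. By Eq.~\eqref{eq:CM}, $g_Q\leq c_1(1+\omega_Q^2)$, where $\omega_Q$ is $\omega$ taken at the center of $Q$ with radius $3\operatorname{diam}Q$. Set $\lambda=2\cdot3^dc_1$. If $Q$ is a union of cells, then $g_Q$ is at most $3^d$ times the mean of $g_\square$ over $\square\subset3Q$. Hence $g_Q>\lambda$ implies that the mean of $\omega_\square^2$ over $\square\subset3Q$ exceeds $1$.

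Let $Q_m$ be a cube made of $2^{md}$ cells, and suppose that $g_{Q_m}\leq\lambda$. Among its dyadic subcubes that are unions of cells, select the maximal ones with $g_Q>\lambda$. They contain all the cells of $Q_m$ with $g_\square>\lambda$. The parent $\hat Q$ of a selected cube satisfies $g_{\hat Q}\leq\lambda$ and $5Q\subset3\hat Q$. By the Meyers and Jensen inequalities, $\sum_{\square\subset Q}g_\square^{1+\gamma}$ is thus at most a constant times the number of cells of $Q$.

Vitali's lemma, applied to the cubes $3Q$, bounds the total number of selected cells by $C\sum_{\square\subset3Q_m}\omega_\square^2$. Consequently, on the event $\{g_{Q_m}\leq\lambda\}$,
\[
\sum_{\square\subset Q_m}g_\square^{1+\gamma}\,1_{\{g_\square>\lambda\}}\lesssim\sum_{\square\subset3Q_m}\omega_\square^2\,.
\]
By homogeneity and Eq.~\eqref{eq:omega}, for every $R>0$,
\[
E\{\min(R,g_\square^{1+\gamma})\,;\,g_\square>\lambda\}\lesssim I_2(\ell)+R\operatorname{Prob}\{g_{Q_m}>\lambda\}\leq I_2(\ell)+R\,E\,\omega_{Q_m}^2\,.
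\]
Let $m\to\infty$ and then $R\to\infty$. We obtain $E\{g_\square^{1+\gamma};g_\square>\lambda\}\lesssim I_2(\ell)$. The lemma follows, since $\cE_\ell\lesssim g_\square$ for the central cell. \qed
\end{proof}

The mean energy of the boundary layer is of order $I_1(\ell)$. The next lemma shows that its truncated higher moments are smaller.

\begin{lemma}[Truncated moments of the boundary layer]\label{lem:trunc}
If $1\leq\beta<\alpha\leq2$, then $E\{\min(1,T(\ell\Omega)^2)^\alpha\}\lesssim I_\beta(\ell)$.
\end{lemma}
\begin{proof}
Let $U=\ell\Omega$ and $\Phi(\psi)=\int_UF\cdot\cA^*\psi$. Since $\cA F=0$, we have $\Phi(\psi)=0$ whenever $\psi$ vanishes near $\partial U$. For $x\in\partial U$ and $0<r\leq\ell$, put
\[
b(x,r)=r^{-d}\sup\{\Phi(\psi)^2\;:\;\psi\in C_c^\infty(B_r(x)),\ \|\nabla\psi\|_{L^2}\leq1\}\quad,\quad\tilde b=\min(1,b)\,.
\]
Then $b(x,r)\lesssim\av g_{B_r(x)}$. Also $T(U)^2\lesssim b(0,\ell)$: in Eq.~\eqref{eq:N}, subtract from $\psi$ its mean on $B_\ell$ and cut it off outside $B_{\ell/2}$.

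\smallskip\noindent\textit{Localization.} Let $K\geq2$ and $r'=r/K$. Below, only the constants $C_K$ depend on $K$. Let $\rho$ be a standard even mollifier supported in $B_{r'}$. For $\psi$ as in the definition of $b(x,r)$, write $\psi=\rho*\psi+\psi'$. Then $\psi'$ is supported in $B_{2r}(x)$, $\|\psi'\|_{L^2}\leq r'$, and $\|\nabla\psi'\|_{L^2}\leq2$.

Take a maximal $(r'/4)$-separated set of points $x_i$ in $\partial U\cap B_{2r}(x)$. There are $\lesssim K^{d-1}$ of them, because the boundary is Lipschitz. Take $\zeta_i\in C_c^\infty(B_{r'}(x_i))$ with $0\leq\zeta_i\leq1$, $|\nabla\zeta_i|\lesssim1/r'$, and $\sum_i\zeta_i=1$ near $\partial U\cap B_{2r}(x)$. Then $\Phi(\psi')=\sum_i\Phi(\zeta_i\psi')$ and $\sum_i\|\nabla(\zeta_i\psi')\|^2_{L^2}\lesssim1$. Moreover, $\Phi(\rho*\psi)=\int(\rho*(1_UF))\cdot\cA^*\psi$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:loc}
b(x,r)\lesssim K^{-d}\sum_ib(x_i,r')+W\quad,\quad W=\|\rho*(1_UF)\|^2_{B_r(x)}+\omega(x,3r)^2\,.
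\end{equation}
Each function $1_U\,\rho(y-\cdot)$ has integral at most $1$ and total variation $\lesssim1/r'$. Its Fourier transform is therefore $\lesssim\min\{1,(r'|k|)^{-1}\}$. By Eqs.~\eqref{eq:Bochner} and \eqref{eq:omega}, $EW\leq C_KI_2(r)$.

\smallskip\noindent\textit{Truncation.} Since $B_{2r'}(x_i)\subset B_{3r}(x)$, the Caccioppoli inequality gives $b(x_i,r')\lesssim1+K^{d+2}W$. If $W\leq K^{-d-2}$, it follows that $b(x_i,r')\lesssim\tilde b(x_i,r')$. If $W>K^{-d-2}$, then $\tilde b(x,r)\leq K^{d+2}\min(1,W)$. In both cases,
\[
\tilde b(x,r)\leq CK^{-d}\sum_i\tilde b(x_i,r')+C_K\min(1,W)\,.
\]

\noindent\textit{Iteration.} Let $\mu(r)=\sup_{x\in\partial U}(E\,\tilde b(x,r)^\alpha)^{1/\alpha}$, so that $\mu\leq1$. Minkowski's inequality and $\min(1,W)^\alpha\leq W$ give
\[
\mu(r)\leq c_2K^{-1}\mu(r/K)+C_KI_2(r)^{1/\alpha}\,,
\]
with $c_2$ independent of $K$. Choose $K$ such that $c_2K^{\beta/\alpha-1}\leq1/2$. Since $I_2(K^{-j}\ell)\leq K^{j\beta}I_\beta(\ell)$, iteration gives $\mu(\ell)\leq2C_KI_\beta(\ell)^{1/\alpha}$. \qed
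\end{proof}

\begin{proposition}[Dispersion and spectrum at one scale]\label{prop:one}
Let $1\leq\beta<2$.

\noindent(a) For all $\ell>0$, $\delta(\ell)^2\lesssim I_\beta(\ell)$.

\noindent(b) For every $\eta>0$ there are $m_\eta$ and $C_\eta$, depending only on $\eta,\beta,d,\kappa,\Omega$, such that for all $\ell>0$,
\begin{equation}\label{eq:one}
S(|k|\leq1/\ell)\leq\eta\,I_\beta(\ell)+C_\eta\sum_{j=0}^{m_\eta}\delta(2^{-j}\ell)^2\,.
\end{equation}
\end{proposition}
\begin{proof}
Let $U=\ell\Omega$, $Y=|\av\Xi_U|$, and $v(\ell)=E|A(U)-M|^2$.

\noindent(a) The tensor $A-M$ is bounded, so Lemma~\ref{lem:comm} gives $|A-M|\lesssim Y+\min(1,T^2)$. By Eq.~\eqref{eq:avXi} and Lemma~\ref{lem:trunc} with $\alpha=2$, we obtain $\delta(\ell)^2\leq v(\ell)\lesssim I_\beta(\ell)$.

\smallskip\noindent(b) \textit{Step 1: the estimate with $v$ in place of $\delta^2$.} Fix $\alpha=1+\beta/2$, $y\in(0,1)$, and $\Lambda\geq\max(1,\Lambda_0)$. By Lemma~\ref{lem:comm}, either $Y\leq2|A-M|$ or $Y\lesssim T^2$. In the second case, $Y\leq y$ implies $Y^2\lesssim y^{2-\alpha}\min(1,T^2)^\alpha$. Lemma~\ref{lem:trunc} thus gives
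\begin{equation}\label{eq:small}
E\{Y^2\,;\,Y\leq y\}\lesssim v(\ell)+y^{2-\alpha}I_\beta(\ell)\,.
\end{equation}

To treat the event $\{Y>y\}$, consider the specimens $U_{x,j}=x+2^{-j}U$ with $x\in U$ and $j\geq1$. The mean over $x\in U$ of $\av\Xi_{U_{x,j}}$ equals the mean over $z\in2^{-j}U$ of $\av\Xi_{U+z}$. The symmetric difference of $U$ and $U+z$ has volume $\lesssim2^{-j}|U|$. This mean therefore differs from $\av\Xi_U$ by $\lesssim(2^{-j}\cE_\ell)^{1/2}$. By the first bound of Lemma~\ref{lem:comm},
\[
|\av\Xi_{U_{x,j}}|\lesssim|A(U_{x,j})-M|\,\av g_{U_{x,j}}^{1/2}+\tau(U_{x,j})\,.
\]
Put $V_j=\av{|A(U_{x,j})-M|^2}_{x\in U}$, so that $EV_j=v(2^{-j}\ell)$. The Cauchy--Schwarz inequality gives
\[
Y^2\lesssim\cE_\ell\,(2^{-j}+V_j)+\av{\tau(U_{x,j})^2}_{x\in U}\,.
\]
We average over $1\leq j\leq m$ and apply Lemma~\ref{lem:N}(d) to $F$. Almost surely,
\begin{equation}\label{eq:path}
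Y^2\leq c_3\,\cE_\ell\,\Big(\frac1m+\sum_{j=1}^mV_j\Big)\,.
\end{equation}
Choose $m\geq2c_3\Lambda/y^2$. On $\{Y>y,\ \cE_\ell\leq\Lambda\}$, Eq.~\eqref{eq:path} gives $Y^2\leq2c_3\Lambda\sum_{j=1}^mV_j$. On $\{\cE_\ell>\Lambda\}$, we use $Y^2\lesssim\cE_\ell$ and Lemma~\ref{lem:tail}. Together with Eqs.~\eqref{eq:avXi} and \eqref{eq:small}, this yields
\begin{equation}\label{eq:step1}
S(|k|\leq1/\ell)\lesssim EY^2\lesssim(y^{2-\alpha}+\Lambda^{-\gamma})\,I_\beta(\ell)+\Lambda\sum_{j=0}^mv(2^{-j}\ell)\,.
\end{equation}

\noindent\textit{Step 2: removal of the bias.} Since $E\,\Xi=0$, Lemma~\ref{lem:comm} and Eq.~\eqref{eq:T} give $|EA(U)-M|\lesssim I_1(\ell)$. Thus $v(\ell)\lesssim\delta(\ell)^2+I_1(\ell)^2$, and we have to bound $I_1(\ell)^2$.

For a specimen of size $r$, Eq.~\eqref{eq:Delta} reads $\bar q-A\bar e=A-M+\Delta$. Take the product with $\bar e$ and then the expectation. We have $E\{\bar e\cdot\bar q\}=0$, $E\bar e=0$, and $A\geq I$. Hence
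\[
E|\bar e|^2\leq-E\{\bar e\cdot(A-EA+\Delta)\}\,,
\]
and so $E|\bar e|^2\lesssim\delta(r)^2+E\tau^2$. Subtracting from the identity its expectation gives the same bound for $E|\bar q|^2$. By Eq.~\eqref{eq:avXi},
\[
S(|k|\leq1/r)\lesssim\delta(r)^2+E\,\tau(r\Omega)^2\,.
\]
Now $I_1(\ell)\leq S(|k|\leq2^j/\ell)+2^{-j}S(\RR^d)$. Averaging over $1\leq j\leq m'$ and using the last bound of Eq.~\eqref{eq:T}, we get
\[
I_1(\ell)\leq c_4\Big(\frac1{m'}+\sum_{j=1}^{m'}\delta(2^{-j}\ell)^2\Big)\,.
\]
If $I_1(\ell)>2c_4/m'$, it follows that $I_1(\ell)^2\lesssim I_1(\ell)\lesssim\sum_{j=1}^{m'}\delta(2^{-j}\ell)^2$. Otherwise, $I_1(\ell)^2\lesssim(m')^{\beta-2}I_1(\ell)^\beta$, and $I_1(\ell)^\beta\lesssim I_\beta(\ell)$ by H\"older's inequality. Hence, for all $\ell$ and $m'$,
\begin{equation}\label{eq:step2}
v(\ell)\lesssim(m')^{\beta-2}I_\beta(\ell)+\sum_{j=0}^{m'}\delta(2^{-j}\ell)^2\,.
\end{equation}

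\noindent\textit{Step 3: choice of the parameters.} Insert Eq.~\eqref{eq:step2} in Eq.~\eqref{eq:step1} and use $I_\beta(2^{-j}\ell)\leq4^jI_\beta(\ell)$. The coefficient of $I_\beta(\ell)$ is $\lesssim y^{2-\alpha}+\Lambda^{-\gamma}+\Lambda4^m(m')^{\beta-2}$. Choose first $y$ and $\Lambda$, which fixes $m$, and then $m'$, so that this coefficient is at most $\eta$. This proves Eq.~\eqref{eq:one} with $m_\eta=m+m'$. \qed
\end{proof}

\begin{theorem}[Equivalence of the dispersion and the spectral measure]\label{th:spec}
Assume Hypotheses~\ref{hyp:1} and \ref{hyp:2}, and let $0<\theta<2$. For all $L>0$,
\begin{equation}\label{eq:spec}
D_\theta(L)\;\asymp\;\int_0^L\Big(\frac\ell L\Big)^\theta\delta(\ell)^2\,\frac{d\ell}\ell\;\asymp\;\int\min\{1,(L|k|)^{-\theta}\}\,S(dk)\,,
\end{equation}
with constants that depend only on $d$, $\kappa$, $\Omega$, and $\theta$.
\end{theorem}
\begin{proof}
Take $\beta=1+\theta/2$, so that $\max(1,\theta)<\beta<2$. Summing geometric series for each fixed $k$ gives
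\begin{equation}\label{eq:geom}
\sum_{j\geq0}2^{-j\theta}I_\beta(2^{-j}L)\asymp I_\theta(L)\asymp\sum_{j\geq0}2^{-j\theta}S(|k|\leq2^j/L)\,.
\end{equation}
Apply Proposition~\ref{prop:one} with $\ell=2^{-j}L$, multiply by $2^{-j\theta}$, and sum over $j$. Part (a) gives $D_\theta(L)\lesssim I_\theta(L)$. Part (b) gives $I_\theta(L)\leq C\eta\,I_\theta(L)+C'_\eta D_\theta(L)$, with $C$ independent of $\eta$. Since $I_\theta(L)$ is finite, the choice $\eta=1/(2C)$ proves that $D_\theta\asymp I_\theta$.

The middle term of Eq.~\eqref{eq:spec} equals $\int_{L/2}^L(r/L)^\theta D_\theta(r)\,dr/r$. It is comparable to $I_\theta(L)$, because $I_\theta(r)\asymp I_\theta(L)$ on this interval. \qed
\end{proof}

\begin{theorem}[Law of the size effect]\label{th:size}
Assume Hypotheses~\ref{hyp:1} and \ref{hyp:2}. For all $L>0$,
\[
|E\,A(L\Omega)-M|\;\lesssim\;\Gamma(L)\;\asymp\;\sum_{j\geq0}2^{-j}\delta(2^{-j}L)^2\;\asymp\;\frac1L\int_0^L\delta(\ell)^2\,d\ell\,,
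\]
with constants that depend only on $d$, $\kappa$, and $\Omega$.
\end{theorem}
\begin{proof}
The equivalences follow from Proposition~\ref{prop:gap} and Theorem~\ref{th:spec} with $\theta=1$. The bound $|EA-M|\lesssim I_1(L)$ was obtained in Step~2 of Proposition~\ref{prop:one}. \qed
\end{proof}

\section{A few consequences for the rate of homogenization}
\label{sec:4}
\subsection{Necessary and sufficient conditions for algebraic rates}
\begin{proposition}[Characterization of the rates]\label{prop:rates}
Assume Hypotheses~\ref{hyp:1} and \ref{hyp:2}, and let $L\to\infty$.

\noindent(a) For $0<s<1$, $\delta(L)=O(L^{-s})$ if and only if $S(|k|\leq1/L)=O(L^{-2s})$. This property therefore depends neither on the shape nor on the boundary conditions.

\noindent(b) For $0<s<1/2$, it is also equivalent to $\Gamma(L)=O(L^{-2s})$.

\noindent(c) $\Gamma(L)=O(1/L)$ if and only if $\int_0^\infty\delta(\ell)^2d\ell<\infty$. Moreover, $\liminf L\,\Gamma(L)>0$ unless $\CC$ is a deterministic constant.
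\end{proposition}
\begin{proof}
Let $2s<\theta<2$. A bounded function $a\geq0$ is $O(L^{-2s})$ if and only if $\sum_j2^{-j\theta}a(2^{-j}L)$ is. Apply this to $\delta(L)^2$ and to $S(|k|\leq1/L)$, and use Eqs.~\eqref{eq:spec} and \eqref{eq:geom}. This proves (a), and the choice $\theta=1$ proves (b). Part (c) follows from $L\,\Gamma(L)\asymp\int_0^L\delta^2$. If this integral vanishes for all $L$, then $S=0$, so that $F=0$ and $\CC=M$. \qed
\end{proof}

\subsection{Error bound for nonuniform loads}
The dispersion is measured under uniform loads, but it also controls the response to other loads.

\begin{proposition}[Error of the two-scale approximation]\label{prop:bvp}
Assume Hypotheses~\ref{hyp:1} and \ref{hyp:2}, and let $U=L\Omega$. Let $u_0\in H^1(U)$ be deterministic, with a Lipschitz strain $p=\ep u_0$ such that $|p|+L|\nabla p|\leq1$. Let $u\in u_0+H^1_0(U)$ solve $\dv\CC\ep u=\dv M\ep u_0$. Then
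\[
E\,\|\ep u-(I+e)\,\ep u_0\|_U^2\lesssim D_1(L)\,.
\]
If $p=0$ on $\partial U$, then $D_1$ may be replaced by $D_\theta$ for any $\theta\in(0,2)$.
\end{proposition}
\begin{proof}
By scaling, take $L=1$. For $h\in H^1_0(U)$, the function $z=u-u_0-h$ satisfies $\av{\ep z\cdot\CC\ep z}_U=\av{\ep z\cdot(\CC(ep-\ep h)-qp)}_U$. Hence
\[
\|\ep u-(I+e)p\|_U\lesssim t(ep)+\|\dv(qp)\|_{H^{-1}(U)}\,.
\]
By Eq.~\eqref{eq:Bochner}, it suffices to estimate the right-hand side on unit plane waves, for each coordinate $p_m$ of $p$. It is $O(1)$ for $|k|\leq1$, so let $|k|>1$.

For a gradient $(b\otimes k)w_k$, take $h=-i(1-\zeta)p_mb\,w_k$, with $\zeta$ as in the proof of Lemma~\ref{lem:N}(c). The error is $O(|k|^{-1/2})$. If $p_m=0$ on $\partial U$, we may omit $\zeta$, and the error is $O(|k|^{-1})$.

A stress row $aw_k$ equals $J\nabla w_k$, where $J=(a\otimes k-k\otimes a)/(i|k|^2)$ is skew. For a scalar $\psi\in C^\infty_c(U)$, we have $\int p_mJ\nabla w_k\cdot\nabla\psi=-\int w_kJ\nabla p_m\cdot\nabla\psi$. Its contribution is thus $O(|k|^{-1})$.

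The mean-square error is therefore $\lesssim I_1(L)$ in general, and $\lesssim I_2(L)\leq I_\theta(L)$ in the second case. Theorem~\ref{th:spec} completes the proof. \qed
\end{proof}

\section{Application to identification without scale separation}
\label{sec:5}
\subsection{What the first two moments determine}
Suppose that the targets of an inference are the mean apparent tensor at size $L$ and the dispersions $\delta_j$ at the sizes $2^{-j}L$, for $0\leq j<m$.

\begin{proposition}[Error bound for an identified model]\label{prop:id}
Let two media satisfy Hypotheses~\ref{hyp:1} and \ref{hyp:2} and reproduce these targets. Their effective tensors $M,M'$ and their gaps $\Gamma,\Gamma'$ satisfy
\begin{equation}\label{eq:id}
|M-M'|+\Gamma(L)+\Gamma'(L)\lesssim\sum_{j=0}^{m-1}2^{-j}\delta_j^2+2^{-m}\,.
\end{equation}
\end{proposition}
\begin{proof}
Apply Theorem~\ref{th:size} to each medium, and use $\delta\lesssim1$ for the sizes that are not observed. \qed
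\end{proof}
One of the media may be the true material and the other any homogeneous model fitted to the targets. The true law need not belong to the family used for fitting.

\subsection{Sharpness of the remainder and of the range of exponents}
In the next two examples, $A=A^D$ and the phase $\Psi$ is uniform on $[0,2\pi)$.

Let $\Omega=(0,1)^d$, and let $P_0\in\Sy$ have the single nonzero entry $(P_0)_{22}=1$. Consider the laminate
\[
\CC(x)=2I+\cos(2\pi x_1/\lambda+\Psi)\,P_0\otimes P_0\,.
\]
Affine displacements are in equilibrium, so $e=0$ and $A^D(U)=\av\CC_U$. Hence $\delta(\ell)^2=\frac12(\pi\ell/\lambda)^{-2}\sin^2(\pi\ell/\lambda)$. The measure $S$ has mass $1/2$ and is carried by $|k|=2\pi/\lambda$.

\noindent(i) For $\lambda=2^{-m}L$, all the $\delta_j$ vanish, while $\Gamma(L)\asymp2^{-m}$ by Proposition~\ref{prop:gap}. The remainder in Eq.~\eqref{eq:id} therefore cannot be improved.

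\noindent(ii) For $\lambda=3$ and $L=2^m$, we have $D_2(L)\gtrsim m\,4^{-m}$ and $I_2(L)\asymp4^{-m}$. Theorem~\ref{th:spec} is therefore false for $\theta=2$.

\subsection{A deterministic apparent tensor that is not the effective tensor}
In the laminate, the mean of $A^D$ equals $M$ although the gap is positive. The next example shows that a specimen with no dispersion can also give the wrong tensor.

\begin{proposition}[One size does not suffice]\label{prop:helix}
Let $d=3$ and $\Omega=\{x_1^2+x_2^2<1,\ |x_3|<1/2\}$. There are smooth ergodic media satisfying Hypothesis~\ref{hyp:1}, arbitrarily close to a constant medium, for which $A^D(\Omega)$ is deterministic and $A^D(\Omega)\neq M$.
\end{proposition}
\begin{proof}
For $p\in\Sy$, put $z_1=p_{13}+ip_{23}$ and $z_2=p_{11}-p_{22}+2ip_{12}$. For small $a>0$ and $\nu\in[\pi,3\pi]$, define
\[
p\cdot\CC(x)p=2|p|^2+a\operatorname{Re}\{\exp(i\nu x_3+i\Psi)\,z_1z_2\}\,.
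\]
This is a trigonal crystal twisted about the axis of the cylinder. Translations shift the phase, so the field is homogeneous and ergodic. Let $Q_\Psi(p)=p\cdot A^D(\Omega)p$.

The rotation $R$ of angle $\vartheta$ about the axis preserves $\Omega$. It multiplies $z_1$ by $\exp(i\vartheta)$ and $z_2$ by $\exp(2i\vartheta)$. Rotating the displacements in Eq.~\eqref{eq:ADAN} gives $Q_\Psi(RpR^T)=Q_{\Psi+3\vartheta}(p)$. In particular, $Q_0$ is invariant under the rotation of angle $2\pi/3$.

The coordinates $p_{33}$, $p_{11}+p_{22}$, $z_1$, $\bar z_1$, $z_2$, $\bar z_2$ have weights $0,0,1,-1,2,-2$ under rotation. The only quadratic monomials whose weight is a nonzero multiple of $3$ are $z_1z_2$ and its conjugate. Therefore
\[
Q_\Psi(p)=Q^*(p)+\operatorname{Re}\{c(\nu)\exp(i\Psi)\,z_1z_2\}\,,
\]
where $Q^*$ does not depend on $\Psi$. The half-turn $\operatorname{diag}(-1,1,-1)$ preserves $\Omega$, conjugates $z_1$ and $z_2$, and preserves the medium with $\Psi=0$. Hence $c(\nu)$ is real.

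The minimizer $h$ in Eq.~\eqref{eq:ADAN} satisfies $\|\ep h\|_\Omega\lesssim a|P|$, and $P\cdot(\av\CC_\Omega-A^D)P=\av{\ep h\cdot\CC\ep h}_\Omega$. Thus $A^D=\av\CC_\Omega+O(a^2)$, uniformly in $\nu$, and
\[
c(\nu)=a\,\frac{\sin(\nu/2)}{\nu/2}+O(a^2)\,.
\]
For small $a$, this continuous function is positive at $\pi$ and negative at $3\pi$. At one of its zeros, $A^D(\Omega)$ does not depend on $\Psi$.

Finally, if $z_2\neq0$, the stress component $(\CC p)_{13}$ depends on $x_3$. Then $\dv\CC p\neq0$, so that $e\neq0$. Proposition~\ref{prop:gap} gives $A^D(\Omega)\neq M$. \qed
\end{proof}

\subsection{Discussion of the results}
\noindent(i) The medium of Proposition~\ref{prop:helix} and the constant medium equal to $A^D(\Omega)$ give the same observation on $\Omega$, with probability one, and have different effective tensors. No inference based on the apparent tensor of this one specimen geometry can distinguish them, even if its whole probability law is known.

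\noindent(ii) Dispersions at smaller sizes are moment constraints of the type already handled in \cite{Soize}. Adding them gives the guarantee of Eq.~\eqref{eq:id}, provided that the fitted model is a homogeneous field. A posterior built on a bounded domain is not automatically homogeneous.

\noindent(iii) Hypothesis~\ref{hyp:1} excludes pores and unbounded moduli. In particular, the prior used in \cite{Soize} would have to be truncated. We have not optimized the dependence of the constants on the contrast, and the proof gives large values.

\section{Conclusions}
For homogeneous, uniformly bounded and elliptic media in dimension $d\geq2$, the gap between the Huet bounds is comparable to the variance of the apparent tensor averaged over the smaller sizes. No mixing is required, and any boundary condition between the static and kinematic ones may be used to measure the variance. The dispersion also determines, up to constants, the spectral integrals $I_\theta$ of the corrector and its stress for $0<\theta<2$, and this fails at $\theta=2$.

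For identification without scale separation, the dispersion at one size does not certify that a specimen is representative. The dispersions at $m$ successively halved sizes do bound the gap, up to a remainder of order $2^{-m}$ that cannot be reduced in general.

\end{document}
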